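# The Cost of Starting the EM Algorithm for a Mixture of Two Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng's convergence result for the EM algorithm on a mixture of two unit-variance Gaussians requires a starting point whose likelihood exceeds that of every single Gaussian. We determine the cost of finding such a point from $p$ observations in $\Re^d$, assuming that some mixture gains at least $1$ in log-likelihood. Under the Exponential Time Hypothesis (ETH), the worst-case time is $p^{\Omega(\ln\ln p)}$, already for $d\le\ln p$. An adaptive random sampling method succeeds in time $(\ln p)^{O(\min\{d,\ln p\})}$ times a polynomial in the input length. Thus the order $\ln\ln p$ of the exponent is optimal under randomized ETH. Polynomial time is possible for $d=O(\ln p/\ln\ln p)$ and, under ETH, for no larger order of growth of $d$. The same bounds hold for computing the nonparametric maximum likelihood mixture to within $1/2$ in log-likelihood.

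**Key words.** EM algorithm, Gaussian mixture, initialization, lower bound, Kullback-Leibler distance, lattice rule, mode finding.

## 1 Introduction

The EM algorithm of Dempster, Laird and Rubin [4] never decreases the likelihood, so its behavior depends on the level set in which it starts. Tseng [20, Example 2] made this precise for a mixture of two unit-variance Gaussians with unknown means and weight. If the initial likelihood exceeds that of the best single Gaussian, then every cluster point of the iterates is stationary. We call such a starting point *admissible*. Tseng showed that the conclusion can fail for other starting points, and remarked that an admissible one, when it exists, can be found by means such as random sampling. Conditions of the same kind appear in later work [1].

Tseng's example has scalar data, but his convergence argument applies equally to data in $\Re^d$. We ask how far his remark on finding the starting point extends. Under a standard complexity hypothesis, the cost is polynomial up to dimension of order $\ln p/\ln\ln p$, where $p$ is the sample size, and not beyond. It rises to $p^{\Theta(\ln\ln p)}$ at dimension $\ln p$. After that, the dimension contributes only a polynomial factor. These statements assume that an admissible point exists with a log-likelihood margin of at least $1$. Our upper bound also covers smaller margins.

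Random initialization of EM has been analyzed for data drawn from the model, with positive [3, 21] and negative [22] results. These concern particular algorithms. Maximizing the likelihood over a prescribed number of spherical components is NP-hard [19], but an admissible point need not be near a maximum.

By Lindsay's optimality condition [12], our problem amounts to finding a high point of a weighted sum of $p$ Gaussians. The closest earlier work is therefore on mode finding. Lee, Li and Musco [11] and Luo, Musco and Widdershoven [14] use dimension reduction to obtain quasi-polynomial time for a fixed relative error $\epsilon$, with an exponent polynomial in $1/\epsilon$. The second paper proves NP-hardness for box kernels and leaves hardness for the Gaussian kernel open. Our results give a lower bound for that kernel, and a matching upper bound at $\epsilon=1/p$. For nonparametric maximum likelihood with scalar data, certified algorithms are given in [16]. To our knowledge, neither of our bounds was previously known.

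In Section 2 we reduce the starting condition to a maximization over one mean. In Section 3 we construct data sets whose admissible points certify that a Boolean formula is satisfiable, and deduce the lower bound (Thms. 1 and 2). In Section 4 we give the matching method (Thms. 3 and 4). In Section 5 we treat nonparametric maximum likelihood and mode finding.

In what follows, $\|\cdot\|$ is the Euclidean norm on real or complex vectors, or the induced matrix norm, and $\mathbf e(t):=\exp(2\pi\sqrt{-1}\,t)$. For distributions on a finite set, $D(P\|P'):=\sum_iP(i)\ln(P(i)/P'(i))$. Inputs are rational, $N$ is their total bit length, and time is counted in bit operations. We assume $p\ge3$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 2 The Starting Condition

Let $y_1,\dots,y_p\in\Re^d$ be the data, translated so that $\sum_iy_i=0$. For a probability measure $G$ on $\Re^d$, put
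$$g_i(G):=\int e^{-\|y_i-\mu\|^2/2}\,dG(\mu),\qquad J(G):=\sum_{i=1}^p\ln g_i(G).$$
Up to a constant, $J(G)$ is the log-likelihood of the Gaussian mixture with identity covariance and mixing measure $G$.

We identify $\phi=(\mu_1,\mu_2,\varpi)\in\Phi:=\Re^d\times\Re^d\times[0,1]$ with the measure $\varpi\delta_{\mu_1}+(1-\varpi)\delta_{\mu_2}$. The best single Gaussian has log-likelihood $J_1:=J(\delta_0)$. Thus $\phi$ is admissible if $J(\phi)>J_1$, and the available margin is
$$\Delta:=\sup_{\phi\in\Phi}J(\phi)-J_1\ \ge\ 0.$$

Define
$$\Lambda_G(\mu):=\frac1p\sum_{i=1}^p\frac{e^{-\|y_i-\mu\|^2/2}}{g_i(G)},\qquad 
\Lambda(\mu):=\Lambda_{\delta_0}(\mu)=\frac1p\sum_{i=1}^pe^{\mu^Ty_i-\|\mu\|^2/2}.\tag{1}$$
The next lemma is a quantitative form of the condition in [12].

**Lemma 1**

(a) *For any $G$ and $G'$, we have $J(G')-J(G)\le p\ln\int\Lambda_G\,dG'$.*

(b) *Suppose $\Lambda_G(\mu)\ge1+\eta$, with $0<\eta\le1$. Let $M$ be either $2p$ or an upper bound on the numbers $\ell_i:=e^{-\|y_i-\mu\|^2/2}/g_i(G)$. Then, for $\varpi:=\eta/(4M)$,*
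$$J(\varpi\delta_\mu+(1-\varpi)G)-J(G)\ \ge\ \frac{p\eta^2}{8M}.$$

**Proof.** Part (a) is Jensen's inequality applied to the ratios $g_i(G')/g_i(G)$.

In (b), the left side is $\sum_i\ln(1+\varpi(\ell_i-1))$, which increases with each $\ell_i$. We may therefore scale the $\ell_i$ down until their mean is $1+\eta$. Then $\ell_i\le M$ for either choice of $M$, and $\sum_i(\ell_i-1)^2\le\sum_i\ell_i^2\le2pM$. Since $\varpi\le1/4$ and $\ln(1+t)\ge t-t^2$ for $t\ge-1/2$, the sum is at least $\varpi p\eta-2\varpi^2pM=p\eta^2/(8M)$. ■

In particular, $\Delta>0$ if and only if $\Lambda$ exceeds $1$ somewhere. If $\Delta=0$, then no mixture with any number of components improves on $J_1$.

## 3 A Lower Bound

Our construction rests on the following observation. In $\Re^k$, a positive combination of only $e^{O(k)}$ unit Gaussians can reproduce, at small amplitude, a pattern with $k^{\Omega(1)}$ distinguishable positions in each coordinate. A product grid of centers would be too large for this purpose, so we take the centers from a lattice rule of Korobov's type [9, 18].

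**Lemma 2** *Let $k$ be sufficiently large and put $\eta:=e^{-k}$. Let $H(x)=\sum_{\zeta\in\mathbb Z^k}H_\zeta\,\mathbf e(\zeta^Tx)$ be real-valued, with*
$$H_\zeta=0\ \text{ for }\|\zeta\|>k^{1/3},\qquad \sum_\zeta|H_\zeta|\le k^5.\tag{2}$$
*Then there are a set $V$ of $e^{O(k)}$ rational points of norm at most $5\sqrt k$, and weights $w_v>0$ with $\sum_{v\in V}w_v\le e^{8k}$, such that $f(x):=\sum_{v\in V}w_ve^{-\|x-v\|^2/2}$ satisfies*
$$f(x)\le1+2\eta-4\eta H(x)+\eta/4\qquad\forall x\in\Re^k,\tag{3}$$
$$f(x)\ge1+2\eta-4\eta H(x)-\eta/2\qquad\forall x\in[0,1]^k.\tag{4}$$
*The set $V$ can be listed in time $e^{O(k)}$, its coordinates have $O(k)$ bits, and the weights are given by (7) below.*

**Proof.** We use the elementary bounds
$$\sum_{z\in\mathbb Z^k}e^{-\|z\|^2}\le2^k,\qquad \sum_{z\in\mathbb Z^k}e^{-\|x-z\|^2/4}\le5^k\quad\forall x\in\Re^k.\tag{5}$$
By the first, the set $Z$ of nonzero integer vectors of norm at most $2\sqrt k$ has at most $e^{4k}2^k\le e^{5k}$ elements.

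Choose a prime $Q$ with $ke^{5k}<Q\le e^{6k}$. For each $z\in Z$, the polynomial $\sum_lz_la^{l-1}$ in $a$ is nonzero modulo $Q$, so it has fewer than $k$ roots. Hence some residue $a$ is a root of none of these polynomials. With $\gamma:=(1,a,\dots,a^{k-1})^T\bmod Q$, we have
$$z^T\gamma\not\equiv0\pmod Q\qquad\forall z\in Z.\tag{6}$$
Let $\mathcal L$ be the union of the $Q$ disjoint sets $j\gamma/Q+\mathbb Z^k$, $0\le j<Q$.

Next we undo the Gaussian smoothing of the desired function. Put
$$\omega(x):=1+2\eta-4\eta\sum_\zeta e^{2\pi^2\|\zeta\|^2}H_\zeta\,\mathbf e(\zeta^Tx),\qquad 
w_v:=\frac{\omega(v)}{(2\pi)^{k/2}Q}\quad(v\in\mathcal L).\tag{7}$$
The function $\omega$ is real. By (2), the absolute values of the Fourier coefficients of $\omega-1$ sum to at most $e^{-k}(2+4k^5e^{2\pi^2k^{2/3}})\le1/2$. Thus $1/2\le\omega\le3/2$, and the coefficients $\omega_\zeta$ of $\omega$ satisfy $\sum_\zeta|\omega_\zeta|\le3/2$.

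Poisson summation on each of the $Q$ sets gives
$$\begin{aligned}
f_\infty(x):=\sum_{v\in\mathcal L}w_ve^{-\|x-v\|^2/2}
&=\frac1Q\sum_{j=0}^{Q-1}\omega(j\gamma/Q)\sum_{z\in\mathbb Z^k}e^{-2\pi^2\|z\|^2}\mathbf e\big(z^T(x-j\gamma/Q)\big)\\
&=\sum_{(\zeta-z)^T\gamma\equiv0\ (\mathrm{mod}\ Q)}\omega_\zeta\,e^{-2\pi^2\|z\|^2}\mathbf e(z^Tx).
\end{aligned}$$
The terms with $z=\zeta$ sum to $1+2\eta-4\eta H(x)$. By (6), every other nonzero term has $\|z\|>2\sqrt k-k^{1/3}\ge\sqrt k$. By (5), these terms contribute at most $\frac32e^{-(2\pi^2-1)k}2^k\le\eta/4$ in absolute value.

Let $V:=\{v\in\mathcal L:\|v\|\le5\sqrt k\}$. Since the weights are positive, $f\le f_\infty$, which proves (3). If $x\in[0,1]^k$ and $v\in\mathcal L\setminus V$, then $\|x-v\|\ge4\sqrt k$, so
$$e^{-\|x-v\|^2/2}\le e^{-4k}e^{-\|x-v\|^2/4}.$$
Hence $f_\infty(x)-f(x)\le\frac32e^{-4k}5^k\le\eta/4$, which proves (4).

Finally, (5) gives $|V|\le Qe^{25k/4}5^k$, and the bound on $\sum_vw_v$ follows. The sets $Z$ and $V$ can be listed one coordinate at a time, since the numbers of partial vectors obey the same bounds. The integers $Q$ and $a$ are found by exhaustive search. ■

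We now encode a formula in $H$ and turn the weights into multiplicities of observations. Grouping Boolean variables into blocks of logarithmic length is a standard device for bounds of this type; see [13].

**Theorem 1** *There is a constant $C\ge2$ with the following property. Given a 3-CNF formula in $n$ variables, with $n$ sufficiently large, put*
$$b:=\lfloor(\log_2n)/4\rfloor,\qquad k:=\lceil n/b\rceil.$$
*For any integer $p\ge e^{Ck}$, one can compute in time $p^{O(1)}$ centered data $y_1,\dots,y_p\in\Re^{k+1}$, with coordinates of $O(k)$ bits, such that:*

(a) *If the formula is satisfiable, then $\Delta\ge pe^{-Ck}$.*

(b) *If the formula is unsatisfiable, then $\Delta=0$.*

(c) *There is a polynomial-time test on rational points of $\Re^{k+1}$ that accepts no point if the formula is unsatisfiable, and accepts some atom of every finitely supported $G$ with rational atoms and $J(G)>J_1$.*

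**Proof.** We may assume that the clauses are distinct, so there are at most $27n^3$ of them. Let $q:=2^b$. Split the variables into $k$ blocks of $b$ bits, adding dummy variables if needed, and identify the values of a block with $0,\dots,q-1$.

The Fejér kernel
$$\kappa(t):=\Big|\frac1q\sum_{j=0}^{q-1}\mathbf e(jt)\Big|^2=\sum_{|j|<q}\frac{q-|j|}{q^2}\,\mathbf e(jt)$$
is nonnegative, has $\kappa(0)=1$, and satisfies $\sum_{a=0}^{q-1}\kappa(t-a/q)=1$. For $x\in\Re^k$, give block $l$ the value $a$ with probability $\kappa(x_l-a/q)$, independently for different $l$. Let $H(x)\ge0$ be the expected number of violated clauses. If the formula is unsatisfiable, then $H\ge1$ everywhere. If $(a_1,\dots,a_k)$ satisfies it, then $H(a_1/q,\dots,a_k/q)=0$.

Each clause involves at most three blocks, so it contributes at most $q^3$ products of at most three shifted kernels. Thus the frequencies of $H$ have norm at most $\sqrt3\,q$, and the absolute values of its coefficients sum to at most $27n^3q^3$. Since $q\le n^{1/4}$ and $k=\Theta(n/\ln n)$, condition (2) holds. Let $\eta,V,w_v,f$ be given by Lemma 2.

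*The data.* Put $A:=\lceil5\sqrt k\rceil$ and $\hat v:=(v,A)$, so that $\|\hat v\|\le8\sqrt k$ for $v\in V$. By approximate evaluation of (7), compute integers $n_v\ge0$ with
$$n_v\le p\,w_ve^{-\|\hat v\|^2/2}\le n_v+2.$$
The data consist of $n_v$ copies of each of $\hat v$ and $-\hat v$, for $v\in V$, and $n_0:=p-2\sum_vn_v$ copies of the origin. The fraction of nonzero observations is at most $2e^{8k-A^2/2}\le2e^{-4k}$. Hence $n_0>0$ and
$$\frac1p\sum_i\|y_i\|^2\le128ke^{-4k}\le\frac12.\tag{8}$$

Let $\tilde f$ be $f$ with each weight $w_v$ replaced by $n_ve^{\|\hat v\|^2/2}/p$. If $C$ is large enough, then
$$0\le f-\tilde f\le2|V|e^{32k}/p\le\eta/4.\tag{9}$$
Also $\tilde f\le2$, by (3). For $\mu=(x,t)\in\Re^k\times\Re$, formula (1) becomes
$$\Lambda(\mu)=\frac{n_0}pe^{-\|\mu\|^2/2}+\tilde f(x)e^{-(t-A)^2/2}+\tilde f(-x)e^{-(t+A)^2/2}.\tag{10}$$

*Proof of (a).* Take $x\in[0,1]^k$ with $H(x)=0$. By (4), (9) and (10), $\Lambda(x,A)\ge1+\eta$. In Lemma 1(b) with $G=\delta_0$, we have $\ell_i\le e^{\|y_i\|^2/2}\le e^{32k}$. Therefore $\Delta\ge pe^{-34k}/8$.

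*Proof of (b) and (c).* We claim that, whether or not the formula is satisfiable,
$$\Lambda(x,t)>1\quad\Longrightarrow\quad\min\{H(x),H(-x)\}<3/4.\tag{11}$$
There are three cases.

Suppose $\|\mu\|\le1/(8\sqrt k)$. Then $|\mu^Ty_i|\le1$ for all $i$. The inequality $e^s\le1+s+s^2$ for $|s|\le1$, together with centering and (8), gives
$$\Lambda(\mu)\le(1+\|\mu\|^2/2)e^{-\|\mu\|^2/2}\le1.$$

Suppose $\|\mu\|>1/(8\sqrt k)$ and $|t|\le A/2$. Since $A^2/8\ge3k$, (10) gives $\Lambda(\mu)\le e^{-1/(128k)}+4e^{-3k}<1$.

Suppose $|t|>A/2$. As $\Lambda$ is even, we may take $t>A/2$. If $H(x)\ge3/4$, then (3) and (10) give $\Lambda(\mu)\le1-3\eta/4+3e^{-3k}<1$. This proves (11).

Part (b) follows from (11) and Lemma 1(a). For (c), evaluate $H(x)$ and $H(-x)$ to within $0.1$, and accept $(x,t)$ if either estimate is below $0.9$. Nothing is accepted when $H\ge1$ everywhere. If $J(G)>J_1$, then $\Lambda>1$ at some atom of $G$ by Lemma 1(a), and that atom is accepted by (11). ■

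ETH [7] states that, for some $\sigma>0$, no algorithm decides the satisfiability of 3-CNF formulas in $n$ variables in time $O(2^{\sigma n})$. *Randomized ETH* is the same statement for randomized algorithms with success probability at least $2/3$.

**Theorem 2** *Assume ETH and fix $\alpha\in(0,1]$. Consider the problem of finding an admissible point, given data with coordinates of $O(\ln p)$ bits and with $\Delta\ge p^{1-\alpha}$.*

(a) *For some $c=c(\alpha)>0$, no algorithm solves all instances with $d\le\ln p$ in time $O(p^{c\ln\ln p})$.*

(b) *If $d(p)\ln\ln p/\ln p\to\infty$, then no polynomial-time algorithm solves all instances with $d\le d(p)$.*

*The same statements hold for distinguishing $\Delta\ge p^{1-\alpha}$ from $\Delta=0$. Under randomized ETH, they hold for randomized algorithms.*

**Proof.** Apply Thm. 1 with $p\ge e^{Ck/\alpha}$. Then $d=k+1\le\ln p$, and a satisfiable formula gives $\Delta\ge p^{1-\alpha}$. An algorithm for the distinguishing problem therefore decides satisfiability. So does an algorithm for finding an admissible point: we stop it at its time bound and apply the test of Thm. 1(c) to the two means it returns, if any.

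For (a), take $\ln p=Ck/\alpha+O(1)$. The construction takes time $2^{o(n)}$, and $\ln p\,\ln\ln p=O(n/\alpha)$ for large $n$. The total time is $2^{O(cn/\alpha)+o(n)}$, which contradicts ETH for small $c$.

For (b), fix $\beta>0$ and take $p=2^{\lceil\beta n\rceil}$. For large $n$ we have $p\ge e^{Ck/\alpha}$. Moreover, $\ln p/\ln\ln p$ is at least a positive constant, depending on $\beta$, times $k$. Hence $k+1\le d(p)$ for large $n$. A polynomial-time algorithm would decide satisfiability in time $2^{O(\beta n)}$, with a constant independent of $\beta$. Taking $\beta$ small contradicts ETH. ■

Notice that Thm. 2 covers procedures that run EM itself, with any rule for restarting or accelerating it. Within the stated time, such a procedure cannot always produce even one iterate that improves on the single Gaussian.

## 4 A Matching Sampling Method

In this section we maximize a function of the form
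$$F(\mu):=\ln\sum_{i=1}^pe^{a_i-\|\mu-y_i\|^2/2},\tag{12}$$
where $a_i$ and $y_i$ are rational and the $y_i$ need not be centered. The choice $a_i=\|y_i\|^2/2$ gives $F=\ln(p\Lambda)$. Put
$$P_\mu(i):=e^{a_i-\|\mu-y_i\|^2/2-F(\mu)}.$$
Let $T(\mu)$ and $S(\mu)$ be the mean and covariance of $y_i$ when $i$ has distribution $P_\mu$. Then $\nabla F(\mu)=T(\mu)-\mu$, and the Jacobian of $T$ is $S$.

Since $F\to-\infty$ at infinity, it has a global maximizer $\mu^*$. We fix one and write $P^*:=P_{\mu^*}$. The next lemma records two consequences of global optimality, neither of which involves $d$.

**Lemma 3**

(a) *$P^*(i)\le e^{-\|y_i-\mu^*\|^2/2}$ for all $i$, and $\sum_iP^*(i)\|y_i-\mu^*\|^2\le2\ln p$.*

(b) *$D(P^*\|P_\mu)\le\|\mu-\mu^*\|^2/2$ for all $\mu$.*

**Proof.** The first inequality follows from $F(\mu^*)\ge F(y_i)\ge a_i$. It gives $\|y_i-\mu^*\|^2\le-2\ln P^*(i)$. Averaging proves the second, since the entropy of $P^*$ is at most $\ln p$.

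For (b), we use $T(\mu^*)=\mu^*$ to obtain
$$\begin{aligned}
D(P^*\|P_\mu)&=\tfrac12\sum_iP^*(i)\big(\|\mu-y_i\|^2-\|\mu^*-y_i\|^2\big)+F(\mu)-F(\mu^*)\\
&=\tfrac12\|\mu-\mu^*\|^2+F(\mu)-F(\mu^*),
\end{aligned}$$
and $F(\mu)\le F(\mu^*)$. ■

Approximating a center by the mean of a few sampled points goes back to Maurey [15] and, in clustering, to [8, 10]. Here the distribution $P^*$ from which we would like to sample is unknown. We replace it at each draw by the distribution attached to the current sample mean:
$$i_1\text{ is uniform on }\{1,\dots,p\},\qquad m_j:=\frac{y_{i_1}+\dots+y_{i_j}}j,\qquad i_{j+1}\sim P_{m_j}.\tag{13}$$
The costs of these replacements form a harmonic series, which is the source of the exponent $\ln\ln p$.

**Lemma 4** *For every integer $K\ge1$, the process (13) satisfies*
$$\Pr\Big(\|m_K-\mu^*\|^2\le\frac{4\ln p}K\Big)\ \ge\ \tfrac14\,p^{-4-2\ln K}.$$

**Proof.** Let $E$ be the event in question, let $\mathbf P$ be the law of $(i_1,\dots,i_K)$ under (13), and let $\mathbf P^*$ be the law of $K$ independent draws from $P^*$.

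Under $\mathbf P^*$, the expectation of $\|m_j-\mu^*\|^2$ is at most $2(\ln p)/j$, by Lemma 3(a) and $T(\mu^*)=\mu^*$. Markov's inequality gives $\mathbf P^*(E)\ge1/2$. The chain rule and Lemma 3(b) give
$$D(\mathbf P^*\|\mathbf P)\le\ln p+\sum_{j=1}^{K-1}\frac{\ln p}j\le(2+\ln K)\ln p.$$
On the other hand, the log-sum inequality for $E$ and its complement gives
$$D(\mathbf P^*\|\mathbf P)\ge\mathbf P^*(E)\ln\frac1{\mathbf P(E)}-\ln2.$$
Combining these three bounds proves the lemma. ■

We use (13) only to come within an inverse power of $\ln(p/\epsilon)$ of $\mu^*$. At that distance, $F$ is essentially concave in all but $O(\ln p)$ directions. We eliminate the concave directions and treat the others algebraically. Singling out the few large eigenvalues is in the spirit of subspace enumeration [2].

**Lemma 5** *Let $0<\epsilon\le1$ and let $R$ be an integer with $R\ge10\sqrt{\ln(p/\epsilon)}$. Given a rational point $m$ with $\|m-\mu^*\|\le R^{-10}$, one can compute deterministically a point $\mu$ with $F(\mu)\ge F(\mu^*)-\epsilon$. The time is $R^{O(\min\{d,\ln p\})}$ times a polynomial in $N$ and the length of $m$.*

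**Proof.** Translate so that $m=0$. Notice that $R\ge10$ and $p/\epsilon\le e^{R^2/100}$.

*Removing distant points.* Let $I:=\{i:\|y_i\|\le R\}$. For $i\notin I$, we have $t_i:=\|y_i-\mu^*\|\ge0.9R$. Lemma 3(a) gives
$$\sum_{i\notin I}P^*(i)(1+t_i)\le\sum_{i\notin I}e^{-t_i^2/4}\le pe^{-R^2/5}\le\epsilon R^{-8}.\tag{14}$$
In particular, $I$ is nonempty. Define $\tilde F,\tilde P,\tilde T,\tilde S$ using only the indices in $I$. Then $\tilde F\le F$, and (14) yields
$$\tilde F(\mu^*)\ge F(\mu^*)-\epsilon/4,\qquad\|\tilde T(\mu^*)-\mu^*\|\le2R^{-8}.\tag{15}$$
Since $\|\tilde S\|\le R^2$ on $\Re^d$, it follows that $\|\tilde T(0)\|\le4R^{-8}$.

*Choosing a subspace.* For $i\in I$, we have $\tilde P_0(i)\le e^{2R^{-9}}\tilde P_{\mu^*}(i)\le2P^*(i)$. Thus
$$\operatorname{tr}\tilde S(0)\le\sum_{i\in I}\tilde P_0(i)\|y_i-\mu^*\|^2\le4\ln p.$$
By approximate diagonalization, find a symmetric matrix within $1/16$ of $\tilde S(0)$, together with an orthonormal eigenbasis for it. Let $U$ be the span of the eigenvectors whose eigenvalues exceed $3/16$, and let $\Pi$ be the orthogonal projection onto $U^\perp$. By Weyl's inequality, $\tilde S(0)$ has at least $\dim U$ eigenvalues above $1/8$. Therefore
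$$s:=\dim U\le\min\{d,32\ln p\}\le R^2,\qquad\|\Pi\tilde S(0)\Pi\|\le1/4.$$

*Eliminating $U^\perp$.* Let $z\in\mathbb C^d$ with $\|z\|\le R^{-5}$. Then $|z^Ty_i|\le R^{-4}$ for $i\in I$, so $W(z):=\sum_{i\in I}\tilde P_0(i)e^{z^Ty_i}$ is within $1.01R^{-4}$ of $1$. The formulas
$$\tilde F(z)=\tilde F(0)+\ln W(z)-z^Tz/2,\qquad\tilde P_z(i)=\tilde P_0(i)e^{z^Ty_i}/W(z)$$
extend our functions holomorphically to this ball. There,
$$|\tilde F(z)-\tilde F(0)|\le1,\qquad\sum_i|\tilde P_z(i)-\tilde P_0(i)|\le3R^{-4}.$$
From $\tilde S(z)=\sum_i\tilde P_z(i)y_iy_i^T-\tilde T(z)\tilde T(z)^T$ we obtain $\|\tilde S(z)-\tilde S(0)\|\le10R^{-2}$. Hence
$$\|\tilde S(z)\|\le2R^2,\qquad\|\Pi\tilde S(z)\Pi\|\le1/2.\tag{16}$$

Let $u$ lie in the complexification of $U$, with $\|u\|\le R^{-8}$. Let $B$ be the closed ball of radius $R^{-5}/2$ about $0$ in the complexification of $U^\perp$. For $v\in B$, (16) gives
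$$\|\Pi\tilde T(u+v)\|\le4R^{-8}+2R^{-6}+\|v\|/2\le R^{-5}/2.$$
Thus $v\mapsto\Pi\tilde T(u+v)$ maps $B$ into itself, and it is a contraction with constant $1/2$. Its fixed point $v(u)$ is the uniform limit of the iterates started at $0$, so it is holomorphic in $u$ and real for real $u$. The function
$$h(u):=\tilde F(u+v(u))-\tilde F(0)$$
is therefore holomorphic and bounded by $1$ for $\|u\|<R^{-8}$.

For real $u$, the function $v\mapsto\tilde F(u+v)$ is concave on the real part of $B$, by (16). Its gradient $\Pi\tilde T(u+v)-v$ vanishes at $v(u)$, so $v(u)$ maximizes it there. Write $\mu^*=u^*+v^*$ with $u^*\in U$ and $v^*\in U^\perp$. Since $v^*\in B$,
$$h(u^*)\ge\tilde F(\mu^*)-\tilde F(0).\tag{17}$$

*Maximizing over $U$.* In orthonormal coordinates on $U$, the point $u^*$ lies in the cube $X:=[-R^{-10},R^{-10}]^s$. Points of $X$ have norm at most $R^{-9}$. By Cauchy's estimate on complex lines through $0$, the Taylor polynomial of $h$ of total degree $r$ approximates $h$ on $X$ to within $2^{-r}$.

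Take $r:=R^4$, and interpolate $h$ on the product grid in $X$ with $r+1$ Chebyshev nodes in each coordinate. Interpolation reproduces the Taylor polynomial and has norm at most $(r+1)^s$ for the supremum norm. Its error is thus at most
$$\big(1+(r+1)^s\big)2^{-r}\le\epsilon/16.$$
The contraction iteration computes each of the $(r+1)^s$ values of $h$ to $R^{O(1)}$ bits in time polynomial in $R$ and the input length. After rounding, we obtain a polynomial $\hat h$ of total degree at most $rs$, with rational coefficients of $R^{O(1)}$ bits, such that $|\hat h-h|\le\epsilon/8$ on $X$.

We now use Renegar's theorem [17]: the solvability of $l$ polynomial inequalities of degree at most $r'\ge2$ in $s$ real variables, with integer coefficients, can be decided in time $(lr')^{O(s)}$ times a polynomial in the coefficient length. The Lipschitz constant of $\hat h$ on $X$ is at most $2^{R^{O(1)}}$. Bisection, first on the value and then on the coordinates, therefore finds $\hat u\in X$ with $\hat h(\hat u)\ge\max_X\hat h-\epsilon/8$ in time $R^{O(s+1)}$.

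By (15) and (17),
$$F(\hat u+v(\hat u))\ge\tilde F(0)+h(\hat u)\ge\tilde F(\mu^*)-3\epsilon/8\ge F(\mu^*)-5\epsilon/8.$$
Since $\|\nabla\tilde F\|\le R+1$ on the unit ball, a rational point within $\epsilon/(8R)$ of $\hat u+v(\hat u)$ has the required value. ■

**Theorem 3** *Given $F$ of the form (12) and $0<\epsilon\le1$, a randomized algorithm finds, with probability at least $2/3$, a point $\mu$ with $F(\mu)\ge\max F-\epsilon$, in time*
$$\big(\ln(p/\epsilon)\big)^{O(\min\{d,\ln p\})}\,N^{O(1)}.\tag{18}$$
*For $d\le\ln p$, the algorithm is deterministic and always succeeds.*

**Proof.** Choose $R=O(\sqrt{\ln(p/\epsilon)})$ as required by Lemma 5 for accuracy $\epsilon/2$. We first form a list of points, one of which should be within $R^{-10}$ of $\mu^*$.

Suppose $d\le\ln p$. Some $i$ has $P^*(i)\ge1/p$, so $\|y_i-\mu^*\|\le\sqrt{2\ln p}\le R$ by Lemma 3(a). Around each $y_i$, take a grid of spacing $R^{-10}/d$ in the cube of side $2R$. These $pR^{O(d)}$ points form the list.

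Suppose $d>\ln p$. Put $K:=R^{22}$, so that $4(\ln p)/K\le R^{-20}$. Let $\tau$ be the lower bound in Lemma 4. Simulating each draw in (13) to within $\tau/(2K)$ in total variation leaves a success probability of at least $\tau/2$. The list consists of the points $m_K$ from $O(1/\tau)=R^{O(\ln p)}$ independent runs, enough to succeed with probability at least $2/3$.

Apply the algorithm of Lemma 5 to every point on the list, discarding any run that fails or exceeds its time bound. Evaluate $F$ at the outputs to within $\epsilon/4$, and return the best. ■

**Theorem 4** *Given $0<\epsilon\le1$ and rational data with $\Delta\ge\epsilon$, an admissible point can be found in time (18), with probability at least $2/3$. For $d\le\ln p$, it can be found deterministically.*

**Proof.** By Lemma 1(a), $\max\ln\Lambda\ge\epsilon/p$. Put $\eta:=\epsilon/(2p)$ and apply Thm. 3 to $F=\ln(p\Lambda)$ with accuracy $\eta$. This gives $\mu$ with $\Lambda(\mu)\ge1+\eta$. By Lemma 1(b) with $M=2p$, the point $\phi^0:=(\mu,0,\eta/(8p))$ is admissible. ■

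For $\Delta\ge1$, the time in Thm. 4 is $p^{O(\ln\ln p)}N^{O(1)}$ in every dimension, and it is polynomial when $d=O(\ln p/\ln\ln p)$. These bounds match parts (a) and (b) of Thm. 2, respectively.

## 5 Further Consequences

Finding an admissible point is the first step of the vertex direction method [12] for maximizing $J$ over all mixing measures. Our bounds extend to the whole maximization.

**Theorem 5** *Given rational data and $0<\epsilon\le1$, a randomized algorithm finds, with probability at least $2/3$, a finitely supported $G$ with $J(G)\ge\sup_{G'}J(G')-\epsilon$. The time is (18) times a polynomial in $1/\epsilon$. Under randomized ETH, there is $c>0$ such that no randomized algorithm does this for $\epsilon=1/2$ in time $p^{c\ln\ln p}N^{O(1)}$.*

**Proof.** Start with the empirical measure of the data. For this measure $g_i\ge1/p$, while $g_i\le1$ for every measure. The initial gap in $J$ is thus at most $p\ln p$.

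Put $\eta:=\epsilon/(4p)$. The function $\ln\Lambda_G$ has the form (12) with $a_i=-\ln(pg_i(G))$. Rounding the $a_i$ changes it by at most the rounding error. Use Thm. 3 to find $\mu$ with $\ln\Lambda_G(\mu)\ge\max\ln\Lambda_G-\eta$, and estimate $\ln\Lambda_G(\mu)$ to within $\eta$.

If the estimate is below $2\eta$, stop. In this case $\max\ln\Lambda_G\le4\eta$, so the gap is at most $\epsilon$ by Lemma 1(a). Otherwise $\Lambda_G(\mu)\ge1+\eta$, and the update in Lemma 1(b) with $M=2p$ increases $J$ by at least $\eta^2/16$. There are therefore at most $16p(\ln p)/\eta^2$ updates. Repeating each call $O(\ln(p/\epsilon))$ times makes all calls succeed with probability at least $2/3$.

For the lower bound, use the data in the proof of Thm. 2(a) with $\alpha=1$, for which $N=p^{O(1)}$. If the formula is satisfiable, then any $G$ within $1/2$ of the optimum has $J(G)>J_1$. The test of Thm. 1(c) then decides satisfiability, and the time estimate is as before. ■

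The lower bound also applies to Gaussian kernel density estimates, which have equal weights. In the proof of Thm. 1, round each $w_v$ down to a multiple of $2^{-C'k}$, for a large integer constant $C'$, and repeat the center $v$ accordingly. This uses $p=e^{\Theta(k)}$ points, with $1/p\le\eta/8$, and changes $f$ by at most $\eta/4$. By (3) and (4), the maximum is at least $1+\eta$ for a satisfiable formula and at most $1-\eta$ otherwise. Under ETH, approximating it to relative error $1/p$ therefore takes time $p^{\Omega(\ln\ln p)}$, which Thm. 3 matches.

The geometry behind these bounds does not depend on ETH. Apply Lemma 2 to $H(x)=\sum_l\sin^2(\pi qx_l)$ with $q=\lfloor k^{1/3}\rfloor$. Consider the cubes of side $1/q$ centered at the points of $\{1/q,\dots,(q-1)/q\}^k$. In each, $H$ vanishes at the center and is at least $1$ on the boundary, so $f$ has a local maximum in the interior. Thus a mixture of $p$ Gaussians with identity covariance can have $p^{\Omega(\ln\ln p)}$ local maxima. Superlinear polynomial counts were obtained by Edelsbrunner, Fasy and Rote [5].

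The condition $\Delta=0$ says that the empirical distribution is sub-Gaussian with variance proxy $1$. It constrains the entire moment generating function, so our upper bound does not conflict with the conditional hardness of certifying individual moment bounds [6].

Two questions remain. We do not know a deterministic algorithm with running time (18) in all dimensions. We also do not know the exact cost for exponentially small margins. For $\Delta\ge2^{-N}$, Thm. 4 gives time $N^{O(\ln p)}$, while our lower bound remains $p^{\Omega(\ln\ln p)}$.

## References

[1] Al Mohamad, D. and Broniatowski, M., *A proximal point algorithm for minimum divergence estimators with application to mixture models*, arXiv:1603.07117, 2016.

[2] Arora, S., Barak, B., and Steurer, D., *Subexponential algorithms for unique games and related problems*, J. ACM, 62 (2015), Article 42.

[3] Daskalakis, C., Tzamos, C., and Zampetakis, M., *Ten steps of EM suffice for mixtures of two Gaussians*, arXiv:1609.00368, 2016.

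[4] Dempster, A. P., Laird, N. M., and Rubin, D. B., *Maximum likelihood from incomplete data via the EM algorithm*, J. Royal Stat. Soc. B, 39 (1977), 1–38.

[5] Edelsbrunner, H., Fasy, B. T., and Rote, G., *Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions*, Discrete Comput. Geom., 49 (2013), 797–822.

[6] Hopkins, S. B. and Li, J., *How hard is robust mean estimation?*, in Proc. Conference on Learning Theory, 2019.

[7] Impagliazzo, R. and Paturi, R., *On the complexity of k-SAT*, J. Comput. System Sci., 62 (2001), 367–375.

[8] Inaba, M., Katoh, N., and Imai, H., *Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering*, in Proc. Symposium on Computational Geometry, 1994, 332–339.

[9] Korobov, N. M., *The approximate computation of multiple integrals*, Dokl. Akad. Nauk SSSR, 124 (1959), 1207–1210.

[10] Kumar, A., Sabharwal, Y., and Sen, S., *Linear-time approximation schemes for clustering problems in any dimensions*, J. ACM, 57 (2010), Article 5.

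[11] Lee, J. C. H., Li, J., Musco, C., Phillips, J. M., and Tai, W. M., *Finding an approximate mode of a kernel density estimate*, in Proc. European Symposium on Algorithms, 2021; earlier version by the first three authors, 2019.

[12] Lindsay, B. G., *The geometry of mixture likelihoods: a general theory*, Ann. Statist., 11 (1983), 86–94.

[13] Lokshtanov, D., Marx, D., and Saurabh, S., *Slightly superexponential parameterized problems*, SIAM J. Comput., 47 (2018), 675–702.

[14] Luo, X., Musco, C., and Widdershoven, C., *Dimensionality reduction for general KDE mode finding*, in Proc. International Conference on Machine Learning, 2023.

[15] Pisier, G., *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[16] Polyanskiy, Y. and Sellke, M., *Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior*, arXiv:2503.20193, 2025.

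[17] Renegar, J., *On the computational complexity and geometry of the first-order theory of the reals, Part I*, J. Symbolic Comput., 13 (1992), 255–299.

[18] Sloan, I. H. and Joe, S., *Lattice Methods for Multiple Integration*, Oxford University Press, Oxford, 1994.

[19] Tosh, C. and Dasgupta, S., *Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard*, J. Mach. Learn. Res., 18 (2018), Paper 175.

[20] Tseng, P., *An analysis of the EM algorithm and entropy-like proximal point methods*, Math. Oper. Res., 29 (2004), 27–44.

[21] Xu, J., Hsu, D., and Maleki, A., *Global analysis of Expectation Maximization for mixtures of two Gaussians*, arXiv:1608.07630, 2016.

[22] Zhang, Y., Zhou, M., Xu, W., Fazel, M., and Du, S. S., *Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions?*, arXiv:2610.07551, 2026.
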